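\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Simplifying and Correcting the Existence Bound for Synonymous Adversarial Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier trained on finite data can be fooled by synonyms that correlate with a label purely by chance. Kuleshov et al.\ quantified this effect with a binomial lower bound on the success probability of a synonym attack. We give a short proof of their bound, with a better constant, under their assumption on how the classifier responds to spurious tokens and the margin condition implicit in their argument. The proof applies the central limit theorem once, to a linear function of the token counts. We also show that the two conditions cannot both be dropped: read as an unconditional statement about Naive Bayes, the bound is false. For that classifier we prove it up to a factor of one half, which is optimal.
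\end{abstract}

\section{Introduction}

Classifiers of text and other discrete data can often be misled by replacing a few tokens with synonyms \citep{alzantot,ebrahimi}. \citet{kuleshov} explain this by sampling noise: some tokens that carry no information about the label appear informative in the training set, and an attacker can search for them.

Their main theoretical result (Proposition 3 of their paper) concerns an input of $L$ tokens. At most $rL$ are informative, with signal strength at most $\eta$. Each of the other $n=(1-r)L$ has $S$ uninformative synonyms of probability at most $p$. The result asserts that, with training data of size $D$, a budget of $T$ substitutions changes the prediction with probability at least $B(\phi)$, where
\begin{equation}\label{eq:bound}
B(q)=\sum_{t=T}^{n}\binom nt(1-q)^tq^{n-t},
\qquad
\phi=\Phi\left(\frac{rL\eta}{\sqrt2\,T\sigma(p)}\right)^{S},
\end{equation}
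$\sigma^2(p)=\frac1D\left(\frac1p-1\right)$, and $\Phi$ is the standard normal distribution function.

The original argument Taylor-expands the logarithm of a count to approximate each token's weight by a Gaussian. It then subtracts the weight of the removed token from that of each synonym and maximizes over the differences. In this last step the differences are treated as independent, although they share a term.

We work with the counts themselves. Being spurious is a linear inequality in a token's two counts, so a mean and a covariance are all that we need to compute.

\paragraph{Contributions.}
(1) We prove the bound $B(\phi)$, with $\sqrt2$ improved to $2$, under Assumption 1 of \citet{kuleshov} and their margin condition (Proposition~\ref{prop:main}). Where they treat Gaussian approximations and independence as exact, we state a limiting regime and prove the limit.
(2) Their appendix states the bound for Naive Bayes without these two conditions. We do not prove that version, because it is false (Proposition~\ref{prop:false}).
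(3) We prove corrected bounds for Naive Bayes (Proposition~\ref{prop:nb}). The proof of (1) is contained in Section~\ref{sec:main} and uses neither (2) nor (3).

\section{Background}

We describe a binary classifier by $F(x)$, the score of class $1$ relative to class $0$. It predicts $1$ when $F(x)\ge0$ and $0$ otherwise. The attacker's target is class $1$.

\paragraph{Normal Approximation.}
We use the central limit theorem in the following standard form. Consider a sequence of random vectors $Z$ of fixed dimension whose covariance matrices tend to the identity. Suppose that each is a sum of independent centered vectors, with norms bounded by a number tending to zero. Then $Z$ converges in distribution to a standard Gaussian vector $G$ \citep[Proposition 2.27]{vaart}.

Convergence in distribution to $G$ is automatically uniform over convex Borel sets \citep{rao}. It is therefore uniform over events determined by a bounded number of linear inequalities, so the coefficients of those inequalities may vary along the sequence.

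\section{Explaining Synonymous Adversarial Examples by Token Counts}\label{sec:main}

\subsection{Intuition}

A token is spurious when a weighted difference of its counts in the two classes is positive. For an uninformative token, this difference has negative mean, but if the token is rare the mean is only a few standard deviations from zero. Counts of distinct rare tokens are almost uncorrelated. Each position thus gives the attacker $S$ nearly independent chances.

\subsection{Theoretical Analysis}

\paragraph{Model.}
As in the proofs of \citet{kuleshov}, the training data consist of $D$ independently drawn tokens, $D/2$ from each class. Token $l$ has probability $p_{ly}$ in class $y$ and occurs there $D_{ly}$ times. It is \emph{uninformative} if $p_{l0}=p_{l1}$, in which case we write $p_l$ for this value. Its \emph{weight} is $\delta_l=\log(D_{l1}/D_{l0})$. It is \emph{spurious} at threshold $\gamma>0$ if $\delta_l>\gamma$, which we read as $D_{l1}>e^\gamma D_{l0}$ to allow zero counts.

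The input $x$ is fixed, and probabilities refer to the training data. Each of the $n$ uninformative positions of $x$ has $S$ uninformative synonyms $s$, with $p_s\le p$. Given $1\le T\le n$, we set
\[
\gamma=\frac{rL\eta}{T},\qquad z=\frac{\gamma}{2\sigma(p)},\qquad \psi=\Phi(z)^S .
\]
Since $\phi=\Phi(\sqrt2z)^S>\psi$ and $B$ is strictly decreasing, we have $B(\psi)>B(\phi)$.

\paragraph{Limiting Regime.}
The original analysis takes the synonyms' weights to be Gaussian and independent. To make this precise, we take the $nS$ synonyms to be distinct, fix $n,S,T$, and let $D\to\infty$ with
\begin{equation}\label{eq:regime}
p\to0\qquad\text{and}\qquad Dp_s\to\infty\quad\text{for every synonym }s .
\end{equation}
The other parameters, including $\eta$, may depend on $D$ in any way. Some conditions of this kind are needed: a repeated synonym gives no new chance, and one that is absent from the data cannot be spurious.

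\subsection{Spurious Synonyms Exist}

\begin{proposition}\label{prop:exist}
With probability at least $B(\psi)-o(1)$, at least $T$ of the $n$ positions have a spurious synonym.
\end{proposition}

\begin{proof}
Let $\theta=\tanh(\gamma/2)$, so that $e^\gamma=\frac{1+\theta}{1-\theta}$ and $\theta\le\gamma/2$. A synonym $s$ is spurious exactly when
\[
W_s=(1-\theta)D_{s1}-(1+\theta)D_{s0}>0 .
\]
The counts in the two classes are independent multinomials, so for $s\ne t$,
\begin{gather*}
\mathbb E W_s=-\theta Dp_s,\qquad \operatorname{Var}W_s=(1+\theta^2)Dp_s(1-p_s),\\
\operatorname{Cov}(W_s,W_t)=-(1+\theta^2)Dp_sp_t .
\end{gather*}
Let $Z_s=(W_s-\mathbb EW_s)/\sqrt{\operatorname{Var}W_s}$. Then $s$ is spurious whenever $Z_s>z$, because
\[
\frac{-\mathbb EW_s}{\sqrt{\operatorname{Var}W_s}}=\frac{\theta}{\sqrt{1+\theta^2}\,\sigma(p_s)}\le\frac{\gamma}{2\sigma(p)}=z .
\]

The vector $(Z_s)$ is a sum of independent centered vectors, one for each training token. The $s$-th coordinate of each is at most $2/\sqrt{Dp_s(1-p_s)}\to0$ in absolute value. The correlations between the $Z_s$ are at most $p/(1-p)\to0$ in absolute value. Hence the $Z_s$ converge jointly to independent standard normals. For such normals, the number of positions with some $Z_s>z$ has distribution $\mathrm{Bin}(n,1-\psi)$, and it is at least $T$ with probability $B(\psi)$.
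\end{proof}

To pass from tokens to predictions, we use two conditions from \citet{kuleshov}. The first is the substitution part of their Assumption 1, at the threshold $\gamma$ chosen above.

\begin{assumption}\label{as:response}
Each replacement of an original token by a spurious synonym raises $F$ by at least $\gamma$.
\end{assumption}

The second is implicit in their proof, which counts an attack as successful once it overcomes the total signal $rL\eta$ of the informative tokens.

\begin{assumption}\label{as:margin}
The input is assigned class $0$ with margin at most $rL\eta$, that is, $-rL\eta\le F(x)<0$.
\end{assumption}

\subsection{Synonymous Adversarial Examples}

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{as:response} and~\ref{as:margin}, with probability at least $B(\psi)-o(1)$, there are $T$ synonym substitutions at uninformative positions that change the predicted class.
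\end{proposition}

\begin{proof}
Substitute spurious synonyms at $T$ of the positions given by Proposition~\ref{prop:exist}. The new score is at least $-rL\eta+T\gamma=0$.
\end{proof}

Since $B(\psi)>B(\phi)$, this gives the bound in \eqref{eq:bound}. The improved constant can also absorb the error term. If $z$ stays in a compact subset of $(0,\infty)$, then $B(\psi)-B(\phi)$ is bounded away from zero. For all large $D$, the success probability in the multinomial model is then at least $B(\phi)$, with no approximation.

\section{Features of the Naive Bayes Case}\label{sec:nb}

Naive Bayes with equal priors has score $F(x)=\sum_{l\in x}\delta_l$, and the signal strength of an informative token is $-\delta_l$. In this section, the $n$ original tokens and their $nS$ synonyms are all distinct, have probability at most $p$, and satisfy \eqref{eq:regime}. We suppose that, with probability $1-o(1)$, the informative tokens of $x$ have finite weights and signal strength at most $\eta$. Proofs are in Appendix~\ref{app}.

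\subsection{The Unconditional Bound Fails}

Neither assumption is automatic for Naive Bayes. Replacing $l$ by $s$ adds $\delta_s-\delta_l$ to the score, which can be negative even if $s$ is spurious. Moreover, the uninformative tokens of $x$ contribute to its margin.

\begin{proposition}\label{prop:false}
For all $S,T\ge1$ and $\epsilon>0$, there are an $n$ and a sequence of instances with $B(\phi)>1-\epsilon$ such that, for all large $D$:
\begin{enumerate}
\item[(a)] Naive Bayes assigns class $0$ to $x$ with probability within $\epsilon$ of $1/2$;
\item[(b)] the probability that some set of at most $T$ substitutions changes the prediction is less than $\epsilon$.
\end{enumerate}
\end{proposition}

By (a), conditioning on an initial prediction of $0$ does not restore the bound.

\subsection{Corrected Bounds}

Two statements do hold without the assumptions. One concerns reaching the target class, whatever the initial prediction. The other concerns the gain in score, which is the quantity analyzed in the original proof.

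\begin{proposition}\label{prop:nb}
For Naive Bayes, the following hold.
\begin{enumerate}
\item[(a)] With probability at least $\frac12B(\psi)-o(1)$, some $T$ substitutions produce an input that is assigned class $1$. The factor $\frac12$ cannot be increased, even with $\phi$ in place of $\psi$.
\item[(b)] With probability at least $B(\max\{\psi,\frac12\})-o(1)$, some $T$ substitutions raise the score by more than $rL\eta$. In particular, the bound $B(\phi)-o(1)$ holds for this event when $\phi\ge\frac12$. For every attainable value $\phi<\frac12$, it fails for some sequence of instances.
\end{enumerate}
\end{proposition}

\section{Previous Work and Discussion}

\paragraph{Spurious Correlations.}
The model, the notion of a spurious token, and the final binomial count are due to \citet{kuleshov}. We know of no other proof of their bound. Binomial $z$-statistics were used to detect token--label correlations by \citet{gardner}.

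The original proof does not invoke the assumption on spurious tokens. It uses instead the identity $\mathbb P[\max_s(\delta_s-\delta_l)\le\gamma]=\mathbb P[\delta_s-\delta_l\le\gamma]^S$, which fails for $S\ge2$. For independent, identically distributed Gaussian weights, the two sides tend to $1/(S+1)$ and $2^{-S}$ as $\gamma\to0$. Using the assumption removes these differences from the argument, and using $W_s$ removes the Taylor expansion and the lemma on log-ratios. Our better constant comes from keeping a factor of $4$ in the variance that the original estimate discards.

\paragraph{Ratios and Gaussian Comparison.}
The log-ratio approximation used by Kuleshov et al.\ is that of \citet{katz}. Clearing the denominator of a ratio to obtain a linear statistic is a classical device \citep{fieller}. The Gaussian comparison in Proposition~\ref{prop:nb}(b) is a special case of Theorem 2.1 of \citet{fogarty}. We derive it from the inequality of \citet{ehrhard}, as Fogarty does, using a tangent line as in \citet{paouris}.

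\section{Conclusion}

Under the conditions of Kuleshov et al., the existence bound for synonymous adversarial examples follows from the first two moments of one linear statistic. For Naive Bayes without those conditions, the noise in the input's own tokens also matters. The bound then fails, although half of it remains valid for reaching the target class.

\appendix
\section{Theoretical Analysis of Naive Bayes}\label{app}

\subsection{Model}

We work in the setting of Section~\ref{sec:nb}. For each of the $n(S+1)$ uninformative tokens under consideration, let $\tau_l=2\sigma(p_l)\ge2\sigma(p)$. The probability that any of their counts is zero is at most $2\sum_le^{-Dp_l/2}=o(1)$, so we may ignore that event.

\begin{lemma}\label{lem}
The variables $\delta_l/\tau_l$ converge jointly to independent standard normals.
\end{lemma}

\begin{proof}
Fix real numbers $y_l$, and define $W_l,Z_l$ as in Proposition~\ref{prop:exist}, with $\theta_l=\tanh(y_l\sigma(p_l))$ in place of $\theta$. For $l\ne m$, the covariance of $W_l$ and $W_m$ is $-(1+\theta_l\theta_m)Dp_lp_m$. By Cauchy--Schwarz, their correlation is still at most $p/(1-p)$ in absolute value. So $(Z_l)$ again converges to a standard Gaussian vector. Now $\delta_l/\tau_l>y_l$ exactly when
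\[
Z_l>\frac{\theta_l}{\sqrt{1+\theta_l^2}\,\sigma(p_l)},
\]
and the right side tends to $y_l$ because $\sigma(p_l)\to0$.
\end{proof}

\subsection{Results}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take $L=n+1$ and $r=1/L$. Give all $n(S+1)$ uninformative tokens probability $p=D^{-1/2}$, and put $\eta=\sigma(p)\sim D^{-1/4}$. The one informative token $a$ of $x$ has $p_{a0}=1/4$ and $p_{a1}=e^{-\eta/2}/4$. One further token, which is neither in $x$ nor a synonym, takes the remaining mass in each class.

By Chebyshev's inequality, $\delta_a=-\eta/2+O_{\mathbb P}(D^{-1/2})$. Hence the signal strength of $a$ lies in $(0,\eta)$ with probability $1-o(1)$. Also, $\phi=\Phi(1/(\sqrt2T))^S<1$ depends on neither $n$ nor $D$, so $B(\phi)\to1$ as $n\to\infty$.

Fix $n$ and measure weights and scores in units of $2\sigma(p)$. By Lemma~\ref{lem}, the score of $x$ converges in distribution to $\mathcal N(-1/4,n)$. The probability of class $0$ therefore tends to $\Phi(1/(4\sqrt n))$, which is close to $1/2$ for large $n$.

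If all $n(S+1)$ weights are at most $n^{1/4}$ in absolute value, then $T$ substitutions move the score by at most $2Tn^{1/4}$. A change of prediction thus requires either a larger weight or an initial score within $2Tn^{1/4}$ of zero. As $D\to\infty$, its probability has limit superior at most
\[
2n(S+1)e^{-\sqrt n/2}+\frac{4Tn^{1/4}}{\sqrt{2\pi n}} .
\]
This tends to zero as $n\to\infty$, so any sufficiently large $n$ works.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nb}]
The events used for the lower bounds are determined by a bounded number of linear inequalities in the uninformative weights. By Lemma~\ref{lem}, at a cost of $o(1)$ we may take these weights to be independent, with $\delta_l\sim\mathcal N(0,\tau_l^2)$.

(a) With probability $B(\psi)$, at least $T$ positions have a synonym $s$ with $\delta_s/\tau_s>z$, and hence with $\delta_s>\gamma$. Substitute such synonyms at the first $T$ of these positions. This choice depends only on the synonyms' weights. Conditionally on those weights, the sum over the $n-T$ untouched uninformative tokens is symmetric, so it is nonnegative with probability at least $1/2$. When it is, and the informative tokens obey their signal bound, the new score is at least $-rL\eta+T\gamma=0$.

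For optimality, take the instances of Proposition~\ref{prop:false}. There class $1$ is reachable with probability at most $\frac12+2\epsilon$, while $B(\psi)>B(\phi)>1-\epsilon$.

(b) Fix a position with original token $l$, and let $H(y)=\mathbb P[\max_s\delta_s\le y]$, where $s$ ranges over its synonyms. Then $H(\gamma)=\prod_s\Phi(\gamma/\tau_s)\le\psi$.

Ehrhard's inequality states that, for the standard Gaussian measure $\mu$ on $\mathbb R^S$, closed convex sets $A,A'$ of positive measure, and $0<\lambda<1$,
\[
\Phi^{-1}\big(\mu(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\mu(A))+(1-\lambda)\Phi^{-1}(\mu(A')).
\]
Applied to the sets $\{u:\max_s\tau_su_s\le y\}$, it shows that $\Phi^{-1}\circ H$ is concave. The tangent line at $\gamma$ gives $H(\gamma+y)\le\Phi(\alpha+\beta y)$ for all $y$, where $\Phi(\alpha)=H(\gamma)$ and $\beta$ is the slope. Therefore
\begin{align*}
\mathbb P\big[\max_s(\delta_s-\delta_l)\le\gamma\big]
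&=\mathbb E\,H(\gamma+\delta_l)\le\mathbb E\,\Phi(\alpha+\beta\delta_l)\\
&=\Phi\bigg(\frac{\alpha}{\sqrt{1+\beta^2\tau_l^2}}\bigg)\le\max\{\psi,\tfrac12\}.
\end{align*}
Different positions are independent. So with probability at least $B(\max\{\psi,\frac12\})$, there are $T$ positions that each offer a gain greater than $\gamma$. Their total gain exceeds $rL\eta$.

For the last claim, take $n=T=1$ and hold $\gamma/\sigma(p)$ fixed at a value for which $\phi<1/2$. Give the synonyms probability $p=D^{-1/2}$ and the original token probability $p_l=D^{-3/4}$. Then $\sigma(p)/\tau_l\to0$, so $(\max_s\delta_s-\gamma)/\tau_l\to0$ in probability. Since $\delta_l/\tau_l$ converges to a standard normal, the probability of a gain greater than $\gamma$ tends to $1/2$. This is less than $1-\phi=B(\phi)$.
\end{proof}

\end{document}
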